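\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Cal}{\mathrm{Cal}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\takeaway}[1]{\medskip\noindent\fbox{\parbox{0.98\linewidth}{#1}}\medskip}

\title{On Reducing Multi-Distribution Learning and Calibration\\ to a Single Distribution}
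\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{Multi-distribution learning} (MDL) asks for one predictor that performs well on each of $k$ distributions. At the population level it amounts to learning a single distribution, the mixture of largest generalized entropy. We prove that this reduction also holds statistically, for every learning problem with a bounded loss. If $m$ examples suffice to learn one distribution to accuracy $\eps$ with probability $2/3$, then $O(m\log k)+\exp(O(\log^2(k/\eps)))$ examples suffice to learn $k$ distributions to accuracy $O(\eps)$. No uniform convergence, convexity or online learnability is assumed. The factor $\log k$ is known to be necessary. We show that the additive term, which does not depend on the problem, is necessary too, up to a $\log\log$ factor in its exponent when $\eps$ is of order $1/k$. The proof rests on a new threshold theorem for random subsets, which implies that high confidence costs any learner only a constant factor and an additive term. The same reduction attains every feasible combination of calibration errors and risks across the $k$ distributions.
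\end{abstract}

\section{Introduction}

A model shared by several hospitals, or by several demographic groups, has to work for each of them. \textit{Multi-distribution learning} (MDL) formalizes this demand by scoring a predictor on the worst of $k$ distributions. \citet{verma} studied MDL at the population level. Following \citet{gd}, they identified the optimal predictor as the Bayes rule of one distribution, the one with the largest generalized entropy. They then showed that this rule trades calibration against refinement on the other distributions, and they noted that the maximizing distribution may be hard to find. This leaves a basic question open. Is MDL a single-distribution problem in the statistical sense as well, and does this remain true when calibration is required?

Positive answers are known for particular families of problems. These are the realizable problems \citep{blum,chen,nguyen}, the problems that admit online learning algorithms \citep{hjz22}, and the classes of bounded VC dimension or Rademacher complexity \citep{peng,zhang}. The last two papers answered a question of \citet{ahz}, and both rely on uniform convergence. Many learnable problems fall outside these families. Examples are agnostic classification with infinitely many labels and the learning of partial concepts. For a general problem, the standard reduction runs multiplicative weights with a fresh sample in every round. It multiplies the sample complexity by about $\eps^{-2}\log k$.

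In this work we answer the question for all problems with a bounded loss. The multiplier is $O(\log k)$, and it comes with an additive term that depends only on $k$ and $\eps$. For learners with the usual dependence on the confidence, this term is $\widetilde O(k/\eps^2)$. In general it is quasi-polynomial, and we prove that no polynomial can replace it.

\paragraph{Summary of Results}
1. Theorem~\ref{thm:main} reduces MDL to single-distribution learning for every problem.
2. Proposition~\ref{prop:reuse} is the first half of its proof. It is an efficient reduction that reuses one pool of examples, and it needs a learner that fails with probability $\eps^{O(k)}$.
3. Theorem~\ref{thm:confidence} is the second half. It gives any learner that confidence, by means of the threshold result in Theorem~\ref{thm:threshold}.
4. Theorem~\ref{thm:lower} shows that the quasi-polynomial term is unavoidable.
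5. Theorem~\ref{thm:calibration} extends the reduction to the calibration--refinement trade-off.

\section{Background}

This section fixes the learning model and the notion of calibration.

\paragraph{Notation and Single Distribution Learning}
A \textit{learning problem} consists of a set $\mathcal Z$ of examples, a set $\cF$ of predictors, a benchmark class $\cH\subseteq\cF$, and a loss $\ell:\cF\times\mathcal Z\to[0,1]$. Measurability is assumed throughout. For a distribution $Q$ on $\mathcal Z$, write
\[
\cR_Q(f)=\E_{z\sim Q}\,\ell(f,z),\qquad H(Q)=\inf_{h\in\cH}\cR_Q(h).
\]
We call $H(Q)$ the \textit{generalized entropy} of $Q$ relative to $\cH$. A learner may output a mixture of predictors, whose loss is the average loss. When the loss is convex, the averaged predictor does at least as well as the mixture.

\begin{definition}\textit{(Sample complexity).}
Let $m(\eps,\delta)$ be the least $m$ for which some randomized learner, given $m$ independent examples from any $Q$, outputs $f$ with $\cR_Q(f)\le H(Q)+\eps$ with probability at least $1-\delta$. Put $m(\eps)=m(\eps,1/3)$.
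\end{definition}

The letter $C$ denotes absolute constants, which may change from line to line. We write $\mu_p$ for the law of a subset of $[N]=\{1,\dots,N\}$ that contains each element independently with probability $p$.

\subsection{Calibration and Refinement}

Let examples be pairs $(x,y)$ with $y$ in a finite set $\cY$. A \textit{forecaster} $f$ maps $x$, possibly at random, to a distribution $v=f(x)$ on $\cY$. We consider forecasters that take finitely many values.

\begin{definition}\textit{(Canonical calibration error).}
The calibration error of $f$ on $Q$ is the expected total variation distance between $v$ and $Q(y\mid v)$. Equivalently,
\begin{equation}\label{eq:cal}
\Cal_Q(f)=\max_{\sigma}\ \E_Q\big[\one\{y\in\sigma(v)\}-v(\sigma(v))\big],
\end{equation}
where $\sigma$ ranges over the maps from forecasts to subsets of $\cY$.
\end{definition}

The risk under a proper scoring loss $\ell(y,v)$ is the sum of two terms \citep{brocker}. The first measures miscalibration in the Bregman divergence of $\ell$. The second, the \textit{refinement error}, is the expected entropy of $Q(y\mid v)$. The refinement error is thus at most the risk, and the two agree for a calibrated forecaster. We therefore describe the trade-off through the pair of calibration error and risk.

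\section{Multi-Distribution Learning (MDL)}

\paragraph{Setting and Goal of MDL}
There are $k\ge2$ unknown distributions $Q_1,\dots,Q_k$, which we call sources. The learner draws examples one at a time and chooses the source of each adaptively. For a probability vector $w$, let $Q_w=\sum_iw_iQ_i$. The benchmark is the maximum generalized entropy
\[
V=\sup_w H(Q_w)\ \le\ \inf_{h\in\cH}\max_i\cR_{Q_i}(h).
\]
The left side is the lower bound discussed by \citet{verma}, taken over the convex hull of the sources. The right side is the benchmark customary in learning theory. Let $n_k(\eps)$ be the least number of draws with which some learner, for all sources, outputs $f$ with $\max_i\cR_{Q_i}(f)\le V+\eps$ with probability at least $3/4$.

\begin{theorem}\label{thm:main}
\textit{(MDL reduces to single-distribution learning).} For every learning problem, every $k\ge2$ and every $0<\eps\le1/8$,
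\[
n_k(16\eps)\le C\,m(\eps)\ln k+\exp\big(C\ln^2(k/\eps)\big).
\]
\end{theorem}

The next two subsections prove the theorem. The third shows that its form is essentially forced.

\subsection{Reusing One Pool of Examples}

Like earlier algorithms, ours learns a sequence of mixtures $Q_{w_1},Q_{w_2},\dots$ and averages the results. If examples are reused across rounds, the total cost is proportional to $\sum_i\max_tw_{t,i}$ \citep{zhang}. We modify multiplicative weights so that an upper bound on this quantity enters the regret with a \textit{negative} sign. The algorithm can then stop as soon as the cost becomes large.

Fix $0<\eta\le1/2$ and start from $w_1=W_1=(1/k,\dots,1/k)$. Given $u_t\in[0,1]^k$, set, coordinate by coordinate,
\begin{equation}\label{eq:update}
\tilde w=c_t\,w_t\,e^{\eta u_t},\qquad w_{t+1}=\min(\tilde w,W_t),\qquad W_{t+1}=\max(\tilde w,W_t).
\end{equation}
Here $c_t\in[e^{-\eta},1]$ is chosen so that $w_{t+1}$ sums to one. Such a value exists by continuity, because $w_t\le W_t$.

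\begin{lemma}\label{lem:regret}
\textit{(Regret pays for sampling).} For every sequence $u_1,u_2,\dots$, every $t$ and every $i$,
\[
\sum_{s\le t}\big(u_{s,i}-\langle w_s,u_s\rangle\big)\le\frac{\eta t}{8}+\frac1\eta\Big(2\ln k+\frac32-\frac12\|W_{t+1}\|_1\Big).
\]
\end{lemma}

\begin{proof}
Taking the minimum and the maximum of two numbers preserves their sum and their product. By the first fact, $\Delta_s:=\|W_{s+1}\|_1-\|W_s\|_1=\|\tilde w\|_1-1$, and this lies in $[0,1]$. Hoeffding's lemma then gives
\[
\ln c_s=\ln(1+\Delta_s)-\ln\langle w_s,e^{\eta u_s}\rangle\ge\Delta_s/2-\eta\langle w_s,u_s\rangle-\eta^2/8 .
\]
By the second fact, $w_{s+1,i}W_{s+1,i}=c_se^{\eta u_{s,i}}w_{s,i}W_{s,i}$. Take logarithms and sum over $s\le t$. The claim follows from $w_{1,i}W_{1,i}=k^{-2}$ and $w_{t+1,i}W_{t+1,i}\le e^{\eta}\le e$.
\end{proof}

\begin{proposition}\label{prop:reuse}
\textit{(Reduction to a high-confidence learner).} For every learning problem and $0<\eps\le1/2$,
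\[
n_k(4\eps)\le C\ln k\,\Big(m\big(\eps,\eps^{Ck}\big)+\frac{k}{\eps^2}\Big).
\]
The reduction calls the learner $O(\eps^{-2}\ln k)$ times.
\end{proposition}

\begin{proof}
Let $\Gamma=3\ln k+7$, $T=\lceil\Gamma/\eps^2\rceil$ and $\delta=(\eps/6)^k/(20T)$, so that $\delta\ge\eps^{Ck}$. Let $\mathsf A$ be a learner that uses $m=m(\eps,\delta)$ examples. Give each source a \textit{tape} of independent examples. An entry of a tape is drawn only when it is first read. Run \eqref{eq:update} with $\eta=\eps$, and do the following in round $t$.
\begin{enumerate}
\item Round $w_t$ to a probability vector $\bar w_t$ whose entries are multiples of $1/\lceil k/\eps\rceil$, moving each entry by at most $\eps/k$.
\item Draw $m$ independent source indices from $\bar w_t$. For each index, take the next entry of that source's tape. Every round starts again from the beginning of the tapes. Run $\mathsf A$ on these examples to obtain $f_t$.
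\item Draw one fresh example $z_{t,i}$ from each source, and put $u_{t,i}=\ell(f_t,z_{t,i})$.
\end{enumerate}
Stop after the first round $t$ with $\|W_{t+1}\|_1\ge2\Gamma$ or $t=T$. Output the uniform mixture of $f_1,\dots,f_t$.

\textit{All calls succeed.} There are at most $(6/\eps)^k$ rounded vectors. For a fixed one $\bar w$, step 2 produces independent examples from $Q_{\bar w}$. Let $\pi_{\bar w}$ be the conditional probability, given the tapes, that $\mathsf A$ then fails. We have $\E\pi_{\bar w}\le\delta$. Each round uses fresh indices and fresh coins, so it fails with probability at most $\E\sum_{\bar w}\pi_{\bar w}\le1/(20T)$. Write $r_{s,i}=\cR_{Q_i}(f_s)$. With probability at least $19/20$, every round satisfies
\begin{equation}\label{eq:calls}
\langle w_s,r_s\rangle\le\langle\bar w_s,r_s\rangle+\eps\le V+2\eps .
\end{equation}

\textit{The output is accurate.} The variable $u_{s,i}-\langle w_s,u_s\rangle$ lies in $[-1,1]$ and has conditional mean $r_{s,i}-\langle w_s,r_s\rangle$. By Hoeffding's lemma and Ville's inequality, with probability at least $19/20$ the sum of the first $t$ means exceeds the sum of the variables by at most $\eps t/2+\ln(20k)/\eps$, for all $t$ and $i$. Together with Lemma~\ref{lem:regret}, this gives
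\[
\sum_{s\le t}\big(r_{s,i}-\langle w_s,r_s\rangle\big)\le\eps t+\frac1\eps\Big(\Gamma-\frac12\|W_{t+1}\|_1\Big).
\]
Under either stopping condition, the right side is at most $2\eps t$. By \eqref{eq:calls}, the output has risk at most $V+4\eps$ on every source.

\textit{Few examples are drawn.} A binomial variable $X$ satisfies $\E e^X\le e^{2\E X}$. So with probability at least $19/20$, no round $s$ reads more than $2m\bar w_{s,i}+\ln(20kT)$ entries of any tape $i$. We abort if some round would. If $t$ is the last round, then $w_s\le W_t$ for all $s\le t$, and $\|W_t\|_1<2\Gamma$. The number of draws is therefore at most $2m(2\Gamma+1)+k\ln(20kT)+kT$.
\end{proof}

\subsection{High Confidence Has an Additive Price}

Proposition~\ref{prop:reuse} needs a failure probability that is exponentially small in $k$. The classical way to raise confidence repeats the learner on $\ln(1/\delta)$ independent samples \citep{hklw}. Here that would cost a factor of more than $k$. The next theorem shows that independent repetitions are never needed.

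\begin{theorem}\label{thm:confidence}
\textit{(Confidence amplification).} For every learning problem and all $\eps,\delta\in(0,1/2]$,
\[
m(4\eps,\delta)\le1024\,m(\eps)+\exp\Big(C\ln^2\frac{\ln(20/\delta)}{\eps}\Big).
\]
\end{theorem}

The new learner draws one sample, runs the old learner on many random subsamples, and validates the results. The danger is that a rare sample might spoil all of its subsamples at once. To exclude this, we view the sample as a random subset of an imaginary larger sample. The old learner works on every distribution, so it still works after any few points of the larger sample have been deleted. The following theorem turns this robustness into an exponential tail bound. It is the main technical result of the paper.

\begin{theorem}\label{thm:threshold}
\textit{(Robustness to deletions gives exponential tails).} There is an absolute constant $C_0$ with the following property. Let $0<p\le1/256$, $L\ge2$ and $\Lambda=\exp(C_0\ln^2(L/p))$. Let $\varphi:2^{[N]}\to[0,1]$ satisfy
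\[
\E_{R\sim\mu_p}\,\varphi(R\setminus J)\ge1/2\qquad\text{for every $J\subseteq[N]$ with }|J|\le\Lambda .
\]
Draw $S\sim\mu_{128p}$, and let $R$ keep each element of $S$ independently with probability $1/128$. Then
\[
\Pp\Big(\E[\varphi(R)\mid S]<e^{-\Lambda}\Big)\le e^{-L}.
\]
\end{theorem}

The function $\varphi$ need not be monotone, and $\Lambda$ does not depend on $N$. We prove Theorem~\ref{thm:threshold} in Appendix~\ref{app:threshold} and deduce Theorem~\ref{thm:confidence} in Appendix~\ref{app:confidence}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:reuse} at accuracy $4\eps$. Then apply Theorem~\ref{thm:confidence} with $\delta=(4\eps)^{Ck}$, for which $\ln(20/\delta)=O(k/\eps)$.
\end{proof}

\subsection{The Additive Term Is Necessary}

The known special cases suggest that the additive term should be $\widetilde O(k/\eps^2)$ for every problem. This is false.

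\begin{theorem}\label{thm:lower}
\textit{(Separation).} For every $\alpha\in(0,1)$ there is $C_\alpha$ with the following property. For all integers $r\ge4$ and $k\ge C_\alpha$, some finite learning problem satisfies
\[
m\Big(\frac\alpha k\Big)\le C_\alpha\,r\,k^{r-1}\qquad\text{and}\qquad n_k\Big(\frac1{2k}\Big)\ge\frac1{12}\,k^{r-1+1/r}.
\]
The lower bound also holds against the weaker benchmark $\inf_{h}\max_i\cR_{Q_i}(h)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:lower}
\textit{(Quasi-polynomial lower bound).} Fix $a,c\ge1$. Suppose that every learning problem satisfies $n_k(a\eps)\le a\,m(\eps)\ln^c(k/\eps)+F(k,\eps)$. Then, at $\eps=1/(2ak)$,
\[
F(k,\eps)\ge\exp\Big(\Omega\Big(\frac{\ln^2(k/\eps)}{\ln\ln(k/\eps)}\Big)\Big).
\]
\end{corollary}

\begin{proof}
Take $\alpha=1/(2a)$ and $r=\lfloor\ln k/((c+2)\ln\ln k)\rfloor$. Then $n_k(a\eps)\ge k^{r-1}(\ln k)^{c+2}/12$, while $m(\eps)\ln^c(k/\eps)=O(k^{r-1}(\ln k)^{c+1})$. Hence $F(k,\eps)\ge k^{r-1}$ for large $k$.
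\end{proof}

\takeaway{\textbf{Takeaway 1:} For every learnable problem, the maximum generalized entropy can be reached at $O(\log k)$ times the cost of learning one distribution. A further term is needed that does not depend on the problem. In the worst case this term is quasi-polynomial in $k/\eps$.}

\section{Calibration in MDL}

A minimax forecaster can be badly calibrated on individual sources, and improving its calibration can cost refinement \citep{verma}. No amount of data removes this trade-off. What one can ask is to reach any chosen point on it. We show that this too reduces to a single distribution.

Fix a finite set $G$ of forecasts, such as a grid on the simplex, and put $d=|G||\cY|\ge2$. Let $\cH$ be any class of $G$-valued forecasters, and let $\ell(y,v)\in[0,1]$ be a scoring loss. Call targets $(a_i,b_i)_{i\le k}$ in $[0,1]^2$ \textit{feasible} if some mixture $h$ over $\cH$ has $\Cal_{Q_i}(h)\le a_i$ and $\cR_{Q_i}(h)\le b_i$ for every $i$.

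The single-distribution problem is cost-sensitive learning of $\cH$. Its examples are pairs $(x,c)$ with $c\in[0,1]^G$. Its predictors are all $G$-valued forecasters, and its loss is $\E\,c(f(x))$. Denote its sample complexity by $m_G$.

\begin{theorem}\label{thm:calibration}
\textit{(Attaining the calibration--refinement trade-off).} Let $0<\eps\le1/2$. Given feasible targets, a learner can output a randomized forecaster $f$ such that, with probability at least $3/4$,
\[
\Cal_{Q_i}(f)\le a_i+15\eps\quad\text{and}\quad\cR_{Q_i}(f)\le b_i+15\eps\qquad\text{for every }i,
\]
using at most $C\ln k\,\big(m_G(\eps,\eps^{Cdk})+dk/\eps^2\big)$ examples. For $\eps\le1/8$, the same guarantee with $60\eps$ in place of $15\eps$ takes at most
\[
C\,m_G(\eps)\ln k+\exp\big(C\ln^2(dk/\eps)\big)
\]
examples.
\end{theorem}

\begin{proof}
A \textit{table} is a map $\theta:G\times\cY\to[0,1]$. Its value for $f$ on source $i$ is $\E_{Q_i}\theta(f(x),y)$. Give source $i$ the $2^d+1$ tables
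\[
\tfrac13\big(2+\one\{y\in\sigma(v)\}-v(\sigma(v))-a_i\big)\quad\text{for }\sigma:G\to2^{\cY},\qquad\text{and}\qquad\tfrac13\big(2+\ell(y,v)-b_i\big).
\]
By \eqref{eq:cal}, feasibility says that some mixture over $\cH$ gives every table a value of at most $2/3$. It suffices to find $f$ that gives every table a value of at most $2/3+5\eps$.

Run the algorithm of Proposition~\ref{prop:reuse} with $\eta=\eps/d$ and $T=\lceil d\Gamma/\eps^2\rceil$, and with these changes. Each source runs ordinary exponential weights with rate $\eps$ over its own tables. In round $t$ the gain $g_{t,i}(\theta)$ of a table is its value for $f_t$ on the fresh example $z_{t,i}$, averaged over the randomization of $f_t$. Let $\theta_{t,i}$ be the weighted average of the tables at the start of the round, and put $u_{t,i}=g_{t,i}(\theta_{t,i})$. Round the entries of $\theta_{t,i}$ down to multiples of $\eps$ to obtain $\bar\theta_{t,i}$. An entry $(x,y)$ of tape $i$ is passed to the learner as $(x,\bar\theta_{t,i}(\cdot,y))$.

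A call is now specified by $\bar w_t$ and the rounded tables, for which there are at most $(6/\eps)^k(2/\eps)^{dk}$ choices. The same union bound shows that a learner with failure probability $\eps^{Cdk}$ succeeds in all rounds, with probability at least $19/20$. Let $r_{s,i}(\theta)$ be the value of $\theta$ for $f_s$ on source $i$, and put $\rho_s=\sum_iw_{s,i}r_{s,i}(\theta_{s,i})$. By feasibility and the two roundings, success implies $\rho_s\le2/3+3\eps$.

The regret bound for exponential weights and $\ln(2^d+1)\le d$ give
\[
\sum_{s\le t}\big(g_{s,i}(\theta)-u_{s,i}\big)\le\eps t/8+d/\eps .
\]
The variable $g_{s,i}(\theta)-\langle w_s,u_s\rangle$ lies in $[-1,1]$ and has conditional mean $r_{s,i}(\theta)-\rho_s$. With probability at least $19/20$, the sums of the means exceed the sums of the variables by at most $\eps t/2+(d+\ln(20k))/\eps$, for all $t$, $i$ and $\theta$. Adding these two bounds to Lemma~\ref{lem:regret}, we obtain
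\[
\sum_{s\le t}\big(r_{s,i}(\theta)-\rho_s\big)\le\eps t+\frac d\eps\Big(\Gamma-\frac12\|W_{t+1}\|_1\Big).
\]
At the stopping time the right side is at most $2\eps t$, as required. The draws are counted as before. The second bound follows from the first at accuracy $4\eps$ and Theorem~\ref{thm:confidence}.
\end{proof}

\citet{verma} derive their calibration bounds from a saddle point, that is, from a forecaster calibrated on a least favorable mixture. Such a pair can be obtained from any learned forecaster at a cost that does not depend on $\cH$.

\begin{proposition}\label{prop:saddle}
\textit{(A finite-sample saddle point).} Let $\ell$ be strictly proper, and continuous and convex in the forecast. Given a $G$-valued forecaster $f$ and $O(k(d+\ln k)/\eps^2)$ further examples, one can find a map $\kappa$ from $G$ to the simplex and a probability vector $w$ such that, with probability at least $19/20$,
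\[
\Cal_{Q_w}(\kappa\circ f)\le2\eps,\qquad
\max_i\cR_{Q_i}(\kappa\circ f)\le\min\Big\{\cR_{Q_w}(\kappa\circ f),\ \max_i\cR_{Q_i}(f)\Big\}+2\eps .
\]
\end{proposition}

\begin{proof}
This many examples estimate the law of $(f(x),y)$ on every source to within $\eps$ in total variation. By the minimax theorem, the estimated risk has a saddle point $(\kappa,w)$. By strict propriety, $\kappa(v)$ is the conditional law of $y$ given $v$ under the estimated mixture, whenever $v$ has positive mass. The identity map is a competing choice of $\kappa$. So both inequalities hold with no error for the estimated laws. Passing to the true laws changes each risk by at most $\eps$, and changes \eqref{eq:cal} by at most $2\eps$.
\end{proof}

\paragraph{Guide to Practitioners}
The reductions in Proposition~\ref{prop:reuse} and Theorem~\ref{thm:calibration} wrap an existing training procedure. They keep one dataset for each source, and they enlarge it roughly in proportion to $W_{t,i}$. Calibration requirements enter only through the costs attached to the training examples. What matters about the procedure is its sample size at high confidence. If that size has the form $m_0+O(\ln(1/\delta)/\eps^2)$, the amplification in Theorem~\ref{thm:confidence} can be skipped.

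\takeaway{\textbf{Takeaway 2:} The calibration--refinement trade-off limits which targets are feasible. Every feasible target can be reached, for any class of forecasters, with the same $O(\log k)$ overhead on a single cost-sensitive problem.}

\section{Related Work}

\paragraph{MDL}
The closest work is that of \citet{zhang} and \citet{peng}. The idea of reusing examples across rounds of multiplicative weights, at a cost governed by $\sum_i\max_tw_{t,i}$, is due to \citet{zhang}. They bound this sum polylogarithmically when each predictor is a near best response within a class that has uniform convergence. Lemma~\ref{lem:regret} holds for arbitrary predictors. It combines capped weights \citep{wk} with the accounting used in online covering \citep{cover}. Estimating the adversary's gains from cheap fresh examples follows \citet{hjz22}. At fixed accuracy, an overhead of order $\log k$ is already unavoidable in realizable binary classification \citep{chen}. That bound covers mixtures, since a majority vote at most doubles the error. \citet{hanashiro} show that fast rates under label noise need not carry over to several distributions.

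\paragraph{Confidence and Sharp Thresholds}
An additive dependence on $\ln(1/\delta)$ was known for learners with leave-one-out guarantees on every dataset \citep{adenali,dughmi}. Theorem~\ref{thm:confidence} assumes only learnability. Theorem~\ref{thm:threshold} belongs to the study of sharp thresholds. For monotone $\varphi$, a direct use of the influence inequalities of \citet{kkl} and \citet{talagrand} needs $\Lambda$ exponential in $L$. Our theorem concerns events of exponentially small measure, as do the isoperimetric conjectures of \citet{kk}. It does not settle those conjectures, because it changes $p$ by a constant factor. Its proof uses a coupling in the style of \citet{marton} and a functional familiar from strong data processing inequalities \citep{agkn}. Splitting a measure of small relative entropy into simpler components is the theme of \citet{austin}. The construction for Theorem~\ref{thm:lower} uses the secret sharing scheme of \citet{shamir}.

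\paragraph{Relation to Multi-Calibration}
Multi-calibration \citep{hkrr} asks for calibration on known subgroups of one distribution. Its sample complexity was determined by \citet{collina}. In that setting the Bayes predictor meets all the requirements at once. In ours the sources may disagree about the labels, and the forecaster is not told the source, so the targets must be relative to a class. Writing calibration as a family of linear objectives in a game is standard \citep{hjz23}.

\section{Consequences}

\paragraph{Learning without Uniform Convergence}
Suppose that $m(\eps,\delta)=\widetilde O((D+\ln(1/\delta))/\eps^2)$ for some parameter $D$. Proposition~\ref{prop:reuse} then gives $n_k(\eps)=\widetilde O((D+k)/\eps^2)$. The hypothesis holds for partial concept classes, with $D$ the VC dimension \citep{partial}. It also holds for multiclass classification with arbitrarily many labels, with $D$ the $3/2$ power of the DS dimension \citep{brukhim}. Uniform convergence can fail in both settings.

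\paragraph{Distributional Robust Optimization and Min-Max Fairness}
Risk is linear in the distribution, so our guarantees hold on the whole convex hull of the sources. Theorem~\ref{thm:main} therefore covers any ambiguity set with $k$ extreme points that can be sampled. For min-max fairness, it says that a complex model can protect $k$ groups without $k$ times the data. Theorem~\ref{thm:calibration} lets the designer also prescribe a calibration tolerance for each group, provided that the prescription is feasible.

\section{Discussion}

\paragraph{Conclusions}
At the population level, MDL is learning on one least favorable mixture. We have shown that the same is true of its sample complexity, for every bounded loss and with calibration constraints included. The price is a factor of $O(\log k)$ and a quasi-polynomial additive term, and for MDL neither can be removed.

\paragraph{Limitations and Future Work}
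Our bounds lose a constant factor in accuracy. The exponents in Theorem~\ref{thm:main} and Corollary~\ref{cor:lower} differ by a $\log\log$ factor, and the lower bound is proved only for $\eps$ of order $1/k$. Theorem~\ref{thm:confidence} is statistical, since it calls the learner about $e^{\Lambda}$ times. For nonconvex objectives our predictors are randomized, and derandomizing MDL is computationally hard in general \citep{lmz}. Finally, a fine grid makes $d$ exponential in the number of labels, and we do not claim that the dependence on $d$ is optimal.

\appendix

\section{The Threshold Theorem}\label{app:threshold}

Notation in this section is local. We identify a set $S$ with its indicator vector, and write $S_A$ for its restriction to the coordinates in $A$. We write $\kl$ for the relative entropy between Bernoulli laws, and use the standard bounds
\begin{equation}\label{eq:kl}
\frac{(\pi-\pi')^2}{2\max(\pi,\pi')}\le\kl(\pi\|\pi')\le\frac{(\pi-\pi')^2}{\pi'(1-\pi')} .
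\end{equation}
We also use the change of measure inequality, valid for $X>0$:
\begin{equation}\label{eq:dv}
\E_P\ln X\le\KL(P\|P')+\ln\E_{P'}X .
\end{equation}
Give each coordinate an independent uniform time in $[0,1]$. Let $A_t\sim\mu_t$ be the set of coordinates whose time is at most $t$. Throughout, $s=1/16$.

\subsection{Two Lemmas}

The first lemma says that a mildly biased random set fits, apart from a few elements, inside an unbiased set of twice the density.

\begin{lemma}\label{lem:coupling}
Let $\KL(\rho\|\mu_s)\le h$. There is a coupling of $A\sim\rho$ and $A'\sim\mu_{2s}$ with the following properties. Put $U=A\setminus A'$, and let $B_j$ consist of $A\cap A'$ and the $\min(j,|U|)$ smallest elements of $U$.
\begin{enumerate}
\item[(i)] $\E|U|\le8h$.
\item[(ii)] For each $j\ge0$, the law of $B_j$ has relative entropy at most $h$ from $\mu_s$.
\item[(iii)] The law of $(B_0,A')$ has relative entropy at most $8h$ from the law under which $A'\sim\mu_{2s}$ and $B_0$ is a uniformly random subset of $A'$.
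\end{enumerate}
\end{lemma}

\begin{proof}
Process $x=1,\dots,N$ in order, using independent uniform variables $\xi_x$. Let $\pi_x$ be the probability under $\rho$ that $x\in A$, given the earlier coordinates of $A$. Put $x$ in $A$ if $\xi_x\le\pi_x$, and in $A'$ if $\xi_x\le2s$. The chain rule gives $\sum_x\E\,\kl(\pi_x\|s)\le h$.

If $\pi\ge2s$, then $\kl(\pi\|s)\ge\pi/8$ by \eqref{eq:kl}. This proves (i).

Let $\pi'_x=\min(\pi_x,2s)$, so that $\kl(\pi'_x\|s)\le\kl(\pi_x\|s)$. Given $\xi_1,\dots,\xi_{x-1}$, the element $x$ enters $B_j$ with probability either $\pi_x$ or $\pi_x'$. The chain rule and the convexity of relative entropy give (ii).

The same argument gives (iii). There the contribution of $x$ is at most
\[
2s\,\kl\Big(\frac{\pi_x'}{2s}\,\Big\|\,\frac12\Big)\le\frac{2(\pi'_x-s)^2}{s}\le8\,\kl(\pi'_x\|s).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hyper}
Every real function $g$ on $2^{[N]}$ satisfies $\E\big(\E[g(A_{1/2})\mid A_s]\big)^4\le\big(\E\,g(A_{1/2})^2\big)^2$.
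\end{lemma}

\begin{proof}
One obtains $A_s$ by inspecting each coordinate with probability $1/8$ and recording those found in $A_{1/2}$. By Jensen's inequality, it suffices to prove the bound when we condition on the full outcome of the inspection. For one coordinate, write $g=\alpha+\beta\chi$ with $\chi$ a uniform sign. The left side is then $\alpha^4+\frac68\alpha^2\beta^2+\frac18\beta^4$, which is at most $(\alpha^2+\beta^2)^2$. Contractions from $L^2$ to $L^4$ tensorize by Minkowski's inequality; see \citet[Chapters 9 and 10]{odonnell}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

Put $q=128p\le1/2$, and suppose that the event $\{\E[\varphi(R)\mid S]<e^{-\Lambda}\}$ has probability greater than $e^{-L}$. From now on, $S$ has the law $\nu$ of $\mu_q$ conditioned on this event. Thus $\KL(\nu\|\mu_q)\le L$. The times are independent of $S$ and of the variable $a$ chosen below.

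The plan is to reveal coordinates of $S$ in random order and to extract an unbiased sparse set from them. The obstacles are \textit{holes}, meaning coordinates that have become unlikely to lie in $S$. We first condition on the information that $S$ encodes redundantly. After that, all holes will usually lie in one small set $J$.

Set
\[
\gamma=10^{-3},\qquad D=32L/q,\qquad h=\ln(D^2/\gamma^5),\qquad M=\exp(C_1h^2),
\]
where $C_1$ is a large absolute constant. Since $h=O(\ln(L/p))$, we can choose $C_0$ so that $\Lambda\ge100DM$.

\paragraph{Step 1: Conditioning on redundant information}
Let $a$ be any finite-valued random variable, jointly distributed with $S$. Let $K(t)$ be the expected relative entropy of the law of $S_{A_t}$, given $a$ and $A_t$, from the product Bernoulli$(q)$ law. Differentiating and using the chain rule gives
\[
K'(t)=\sum_x\E\,\kl\big(\Pp(S_x=1\mid a,S_{A_t\setminus\{x\}})\,\big\|\,q\big).
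\]
This is nondecreasing in $t$ by Jensen's inequality. So $K$ is convex, with $K(0)=0$ and $K(1)\le L+I(a;S)$.

Write $O=(A_{2s},S_{A_{2s}})$. Then $I(a;O)\le K(1/8)\le K(1)/8$, and hence
\[
\Pi(a):=I(a;O)-\tfrac14I(a;S)\le\tfrac18\big(L-I(a;S)\big).
\]
A constant $a$ has $\Pi(a)=0$. We may therefore fix $a$ such that $\Pi(a)$ is nonnegative and within $1$ of the supremum of $\Pi$. Then $I(a;S)\le L$, so $K(1)\le2L$. Moreover, every further finite-valued variable $b$, jointly distributed with $(a,S)$, has $\Pi((a,b))\le\Pi(a)+1$. That is,
\begin{equation}\label{eq:sdpi}
I(b;O\mid a)\le\tfrac14I(b;S\mid a)+1,
\end{equation}
where the random set in $O$ is independent of $(a,b,S)$.

Call $x$ \textit{skewed} for a set $A$ if $x\notin A$ and $\Pp(S_x=1\mid a,S_A)\notin(q/2,1-q/2)$. For such $x$, the relative entropy of this probability from $q$ is at least $q/8$, by \eqref{eq:kl} and Pinsker's inequality. Convexity gives $K'(t)\le4L$ for $t\le1/2$. Therefore
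\begin{equation}\label{eq:skewed}
\E\,\#\{x\text{ skewed for }A_t\}\le D\qquad\text{for }t\le1/2 .
\end{equation}

Call $x$ a \textit{hole} if $x\notin A_s$ and $\Pp(S_x=1\mid a,S_{A_s})\le q/4$. Define
\[
J=J(a)=\{x:\Pp(x\text{ is a hole}\mid a)\ge1/M\}.
\]
By \eqref{eq:skewed}, $\E|J|\le DM$. Let $b_0$ be the smallest hole outside $J$, or $\bot$ if there is none. It is a function of $(a,A_s,S_{A_s})$. Steps 2 and 3 show that
\begin{equation}\label{eq:noholes}
\Pp(b_0\ne\bot)\le12\gamma .
\end{equation}

\paragraph{Step 2: A hole often lies in a short list determined by $(a,S)$}
Let
\[
\mathcal L=\{x\in[N]:\Pp(b_0=x\mid a,S)\ge e^{-h}\}.
\]
Put $b=b_0$ if $b_0\in\mathcal L$, and $b=\bot$ otherwise. We claim that
\begin{equation}\label{eq:list}
\Pp(b_0\ne\bot)\le4\,\Pp(b\ne\bot)+8\gamma .
\end{equation}

Let $\omega_x$ be the probability that $x$ is skewed for $A_{1/2}$, given $(a,S)$. Let $g_x$ be the same probability given $(a,S,A_s)$. Put $\omega_\bot=g_\bot=0$. By \eqref{eq:skewed}, $\E\sum_x\omega_x\le D$. By Lemma~\ref{lem:hyper}, $\E[g_x^4\mid a,S]\le\omega_x^2$.

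Condition on $(a,A_s,S_{A_s})$ with $b_0=x$. With probability at least $1/2$ we have $x\notin A_{1/2}$. Given such a set $A_{1/2}$, the variable $\Pp(S_x=1\mid a,S_{A_{1/2}})$ has mean at most $q/4$. By Markov's inequality, $x$ is then skewed with probability at least $1/2$. Thus $\E g_{b_0}\ge\Pp(b_0\ne\bot)/4$.

In the other direction, put $\tau=\gamma^4/D$. Then
\[
\E g_{b_0}\le\Pp(\omega_{b_0}\ge\tau)+\E\Big(\sum_{x:\,\omega_x<\tau}g_x^4\Big)^{1/4}\le\Pp(\omega_{b_0}\ge\tau)+(\tau D)^{1/4}.
\]
The last term equals $\gamma$. On average, at most $D/\tau$ coordinates have $\omega_x\ge\tau$. Given $(a,S)$, each of those outside $\mathcal L$ equals $b_0$ with probability less than $e^{-h}$. So $\Pp(\omega_{b_0}\ge\tau)\le\Pp(b\ne\bot)+e^{-h}D/\tau$, and the last term again equals $\gamma$. This proves \eqref{eq:list}.

\paragraph{Step 3: Such a hole is redundant information}
We show that $b$ can be predicted from an independent set of coordinates, and then apply \eqref{eq:sdpi}. For a fixed set $B$, let $P_B$ be the conditional probability $\Pp(b=\cdot\mid a,S_B)$, evaluated at the realized value of $b$. This is a function of $(a,b,S,B)$. When $B$ is random, we substitute it into this function. Put
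\[
\iota=\ln(1/P_\emptyset),\qquad X=\E\big[\iota\,\one\{b\ne\bot\}\big].
\]
If $b\ne\bot$, then $b$ is a hole outside $J$, so $\iota\ge\ln M$. The value $\bot$ contributes at most $1$ to the entropy of $b$ given $a$. Hence
\begin{equation}\label{eq:X}
X\ge\Pp(b\ne\bot)\ln M,\qquad I(b;S\mid a)\le X+1 .
\end{equation}

Given $(a,b,S)$ with $b\ne\bot$, the set $A:=A_s$ has the law $\mu_s$ conditioned on an event of probability at least $e^{-h}$. Its relative entropy from $\mu_s$ is therefore at most $h$. When $b=\bot$, let $A$ be a fresh sample from $\mu_s$. Apply Lemma~\ref{lem:coupling} conditionally on $(a,b,S)$. The conditional law of the resulting set $A'$ is always $\mu_{2s}$, so $A'$ is independent of $(a,b,S)$. It follows that
\[
I(b;O\mid a)=\E Y,\qquad\text{where }Y=\ln(P_{A'}/P_\emptyset).
\]

For fixed sets $B\subseteq B'$, summing over the values of $b$ gives $\E[P_B/P_{B'}]\le1$. In particular $\E e^{-Y}\le1$. Since $Y\ge-e^{-Y}$, any event contributes at least $-1$ to $\E Y$.

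Let $\mathcal G=\{b\ne\bot,\ |U|\le16h\}$. By Lemma~\ref{lem:coupling}(i), $\Pp(\mathcal G\mid a,b,S)\ge1/2$ whenever $b\neq\bot$. Therefore
\begin{equation}\label{eq:info}
I(b;O\mid a)\ge\frac X2-1-\E\Big[\one_{\mathcal G}\ln\frac1{P_{A'}}\Big].
\end{equation}
Since $B_{|U|}=A$, we can write
\[
\ln\frac1{P_{A'}}=\ln\frac1{P_A}+\sum_{j<|U|}\ln\frac{P_{B_{j+1}}}{P_{B_j}}+\ln\frac{P_{B_0}}{P_{A'}} .
\]
We bound the contribution of each of the three parts on $\mathcal G$.

\textit{The first part.} For a fixed set $B$ and a coordinate $x$, the definition of $\mathcal L$ gives
\[
\Pp(b=x\mid a,S_B)\ge e^{-h}\,\Pp(x\in\mathcal L\mid a,S_B).
\]
Condition on $(a,A_s,S_{A_s})$, which determines $b_0$, and recall that $b\neq\bot$ exactly when $b_0\in\mathcal L$. We obtain $\E[\one\{b\ne\bot\}/P_A]\le e^h$. By Jensen's inequality, this part contributes at most $\ln(1+e^h)\le h+1$.

\textit{The second part.} For $x\notin B$, let $\pi(x,B)$ be the conditional probability of the realized bit $S_x$, given $(a,S_B)$. The law of total probability gives $P_B\ge\pi(x,B)\,P_{B\cup\{x\}}$. Hence $P_{B_{j+1}}/P_{B_j}\le Z(B_j)$, where
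\[
Z(B)=\frac2q+\sum_{x\notin B}\frac{\one\{\pi(x,B)\le q/2\}}{\pi(x,B)}\ \ge1 .
\]
Given $(a,S_B)$, the summand for $x$ has mean at most $1$, and it vanishes unless $x$ is skewed for $B$. So if $B\sim\mu_s$ is independent of $(a,S)$, then \eqref{eq:skewed} gives $\E Z(B)\le2/q+D\le2D$. By \eqref{eq:dv} and Lemma~\ref{lem:coupling}(ii), $\E\ln Z(B_j)\le h+\ln(2D)\le2h$ for every fixed $j$. Only indices $j<16h$ occur on $\mathcal G$. This part thus contributes at most $34h^2$.

\textit{The third part.} Apply \eqref{eq:dv} to $1+P_{B_0}/P_{A'}$. As the reference, take the law in Lemma~\ref{lem:coupling}(iii), independent of $(a,b,S)$. Under it, the mean is at most $2$. This part contributes at most $8h+1$.

Combining these bounds with \eqref{eq:sdpi}, \eqref{eq:X} and \eqref{eq:info}, we find $X/2-Ch^2\le(X+1)/4+1$. So $X=O(h^2)$, with a constant that does not depend on $C_1$. For $C_1$ large, \eqref{eq:X} gives $\Pp(b\ne\bot)\le\gamma$. Together with \eqref{eq:list}, this proves \eqref{eq:noholes}.

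\paragraph{Step 4: Extracting an unbiased subset}
Reveal the bits $S_x$ for $x\in A_s$ in order of time. Let $\pi_x$ be the probability that $S_x=1$, given $a$ and the bits revealed before $x$. Form $\tilde R$ by keeping each $x\in(S\cap A_s)\setminus J$ independently with probability $c_x=\min\{1,q/(8\pi_x)\}$.

Given $a$, the times and the past, each $x\in A_s\setminus J$ enters $\tilde R$ with probability $\min(\pi_x,q/8)$. Using extra coins, we can enlarge $\tilde R$ to a set $R^*$ for which this probability is exactly $q/8$. Since $sq/8=p$, the set $R^*$ is distributed, given $a$, as a sample from $\mu_p$ with $J$ removed. Also $R^*=\tilde R$ unless $\pi_x<q/8$ for some $x\in A_s\setminus J$.

In that exceptional case, there is a first time $t\le s$ at which some unrevealed $x\notin J$ has conditional probability below $q/8$. Condition on the history up to that time, and fix such an $x$. The remaining times are independent of $S$, and $x\notin A_s$ with probability at least $15/16$. Given such times, Markov's inequality shows that $x$ is a hole with probability at least $1/2$. So \eqref{eq:noholes} gives
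\[
\Pp(R^*\ne\tilde R)\le3\,\Pp(b_0\ne\bot)\le36\gamma .
\]
Moreover $\Pp(|J|>\Lambda)\le1/100$. The hypothesis on $\varphi$ now yields
\begin{equation}\label{eq:good}
\E\varphi(\tilde R)\ge0.99\cdot\tfrac12-36\gamma\ge0.4 .
\end{equation}

\paragraph{Step 5: Comparison with uniform thinning}
Consider a reference experiment with the same $a$, $S$ and times, in which each element of $S\cap A_s$ is kept with probability $1/8$. Given $S$, this keeps each element of $S$ independently with probability $1/128$. By the choice of $\nu$, the mean of $\varphi$ in the reference experiment is less than $e^{-\Lambda}$.

By \eqref{eq:kl}, $\pi_x\,\kl(c_x\|1/8)\le3\,\kl(\pi_x\|q)$. Indeed, for $\pi_x\ge q/8$ the left side is at most $(\pi_x-q)^2/(7\pi_x)$, and $\max(\pi_x,q)\le8\pi_x$. For $\pi_x<q/8$ the left side is at most $(q/8)\ln8$, while $\kl(\pi_x\|q)\ge49q/128$.

The relative entropy of the actual experiment from the reference is therefore at most
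\[
\E|J|\ln\tfrac87+3\,\E\sum_{x\in A_s}\kl(\pi_x\|q)\le DM+3K(s)\le DM+6L .
\]
On the other hand, apply \eqref{eq:dv} to $1+e^{\Lambda}\varphi(\tilde R)$. Its logarithm is at least $\Lambda\varphi(\tilde R)$ by concavity, and its reference mean is at most $2$. By \eqref{eq:good}, the relative entropy is at least $0.4\Lambda-\ln2$. Since $\Lambda\ge100DM$ and $D\ge64L$, this is a contradiction. \qed

\section{Proof of Theorem~\ref{thm:confidence}}\label{app:confidence}

Let $K=\lceil C_2\eps^{-3}\rceil$ for a large absolute constant $C_2$. Put $\lambda=4/K$, $p=1-e^{-\lambda}$ and $L=\ln(20/\delta)$, and take $\Lambda$ from Theorem~\ref{thm:threshold}. We may assume $\Lambda\ge100L$. Let $m=\max\{m(\eps),\lceil\Lambda\rceil\}$ and $N=Km$. Let $\mathsf A$ be a learner with accuracy $\eps$ and failure probability $1/3$ that takes $m$ examples. We may assume that $\mathsf A$ begins by shuffling its input.

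\paragraph{The new learner}
To \textit{run} a collection of examples, give each of them an independent Poisson$(\lambda)$ number of copies, conditioned to be positive. If there are fewer than $m$ copies in total, return nothing. Otherwise, apply $\mathsf A$ to $m$ copies chosen uniformly without replacement.

The new learner draws a Binomial$(N,128p)$ number of examples, and gives up if this number exceeds $1024m$. It repeats the following $\lceil Le^\Lambda\rceil$ times: keep each example with probability $1/128$, and run the kept examples. It returns the candidate with the smallest loss on $C\Lambda/\eps^2$ fresh examples. The total sample size is within the stated bound.

\paragraph{An imaginary larger sample}
Let $z_1,\dots,z_N$ be independent examples from $Q$. We may regard the learner's sample as $(z_x)_{x\in S}$ for an independent $S\sim\mu_{128p}$. Let $\hat\cR$ denote the empirical risk on all $N$ examples. Fix $h\in\cH$ with $\cR_Q(h)\le H(Q)+\eps/4$, and consider two conditions.
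\begin{enumerate}
\item[(a)] $\hat\cR(h)\le H(Q)+\eps/2$.
\item[(b)] For every multiset of $m$ indices, the output $f$ of $\mathsf A$ on those examples satisfies $\cR_Q(f)\le\hat\cR(f)+\eps/2+1/K$, with probability at least $11/12$ over the coins of $\mathsf A$.
\end{enumerate}
By Hoeffding's inequality, (a) fails with probability at most $e^{-N\eps^2/8}\le e^{-m}$.

For (b), fix a multiset and the coins. The unused examples are independent of $f$, and the used ones make up at most a fraction $1/K$ of the sample. So the inequality in (b) fails with probability at most $e^{-N\eps^2/2}$. There are at most $\binom{N+m}{m}\le(e(K+1))^m$ multisets. By Markov's inequality and a union bound, (b) fails with probability at most
\[
12\,(e(K+1))^m e^{-Km\eps^2/2}\le12e^{-m}.
\]

\paragraph{Applying the threshold theorem}
Fix $z_1,\dots,z_N$ satisfying (a) and (b). Let $\varphi(R)$ be the probability that running $(z_x)_{x\in R}$ returns some $f$ with $\cR_Q(f)\le H(Q)+3\eps$.

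Let $|J|\le\Lambda\le m$ and $R\sim\mu_p$. When $R\setminus J$ is run, the indices outside $J$ receive independent Poisson$(\lambda)$ numbers of copies. Their total has mean at least $3m$, so it is at least $m$ with probability at least $0.9$. In that case $\mathsf A$ receives $m$ independent draws from the empirical distribution $\hat Q_J$ of the examples outside $J$. Risks under $\hat Q_J$ differ from $\hat\cR$ by at most $1/K$. We apply the guarantee of $\mathsf A$ to the distribution $\hat Q_J$. With probability at least $2/3-1/12$,
\[
\cR_Q(f)\le\cR_{\hat Q_J}(f)+\frac\eps2+\frac2K\le\cR_{\hat Q_J}(h)+\frac{3\eps}2+\frac2K\le H(Q)+2\eps+\frac3K\le H(Q)+3\eps .
\]
So $\E\varphi(R\setminus J)\ge0.9\cdot7/12>1/2$, and Theorem~\ref{thm:threshold} applies.

Except with probability $e^{-L}$ over $S$, each repetition succeeds with probability at least $e^{-\Lambda}$. All the repetitions then fail with probability at most $e^{-L}$. By Hoeffding's inequality, validation loses more than $\eps$ with probability at most $e^{-L}$. Since $\E|S|\le512m$, the learner gives up with probability at most $e^{-L}$. Conditions (a) and (b) add $13e^{-m}\le e^{-L}$. The total failure probability is at most $5e^{-L}\le\delta$. \qed

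\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We describe the problem through rewards in $[0,1]$. The loss is one minus the reward. There will be $k$ secrets. Any one suitable secret is enough to learn a single distribution, while MDL needs a constant fraction of them.

\subsection{The Problem}

Let $M=k^{r-1}$, $N=kM=k^r$ and $B=20\lceil512r/\alpha^2\rceil$. A \textit{position} is a triple $(i,b,j)\in[k]\times[M]\times[B]$. We call $i$ its \textit{group} and $(i,b)$ its \textit{block}, so there are $N$ blocks. Let $\mathbb F$ be a prime field with more than $B$ elements.

A \textit{key} $\kappa$ gives each group $i$ a secret $\phi_i\in\mathbb F^{[M]\times[B]}$. It also gives each block $(i,b)$ a polynomial $P_{i,b}$ of degree less than $r$, with coefficients in $\mathbb F^{[M]\times[B]}$ and constant term $\phi_i$. The example at a position is
\[
z_\kappa(i,b,j)=\big(i,\ b,\ j,\ \phi_i(b,j),\ P_{i,b}(j)\big).
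\]
We call the fourth entry the \textit{label} and the fifth the \textit{share}. The set $\mathcal Z$ consists of all tuples of this shape. There are three kinds of predictors.
\begin{itemize}
\item For each key $\kappa$, the predictor $h_\kappa$ earns $1/k$ on the examples $z_\kappa(i,b,j)$. These predictors form $\cH$.
\item For each group $i$ and each possible secret $\phi$, the predictor $f_{i,\phi}$ earns $1$ on the examples of group $i$ whose label equals $\phi(b,j)$.
\item For each $E\subseteq\mathcal Z$ with $|E|\le MB/20$, the predictor $f_E$ earns $1$ on $E$.
\end{itemize}
All other rewards are zero.

\subsection{One Distribution}

Put $\lambda=\alpha/(16rN)$, $\lambda_0=\alpha/(16BN)$ and $\beta=B/r$. Let
\[
n'=\frac{256rM}{\alpha^2},\qquad n''=\frac{2\beta}{k\lambda_0}.
\]
Both are $O_\alpha(rk^{r-1})$. The learner draws two samples whose sizes are Poisson with means $n'$ and $n''$. It gives up if either size exceeds twice its mean, which is rare for large $k$.

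One candidate is $f_E$, where $E$ is the first sample. This is allowed because $2n'\le MB/20$. Next, take any $r$ examples of the second sample that lie at distinct positions of one block $(i,b)$. The learner interpolates their shares, reads off the constant term $\phi$, and adds $f_{i,\phi}$ as a candidate. The logarithm of the number of candidates is $O_\alpha(r^2\ln k)$. So $O_\alpha(k^2r^2\ln k)=O_\alpha(rk^{r-1})$ further examples select a candidate within $\alpha/(2k)$ of the best, with probability $0.99$.

Fix $Q$ and an optimal $h_\kappa$. For a position $v$, let $p_v=Q(z_\kappa(v))$, and put $P=\sum_vp_v$. The benchmark reward is $P/k$. If $P\le\alpha$, every output is good enough. Otherwise it suffices to show that, with probability at least $0.9$, some candidate earns at least $(P-\alpha/2)/k$.

\textit{Case 1: the positions with $p_v\ge\lambda$ have total mass at least $\alpha/4$.} We have $n'\lambda=16/(\alpha k)\le1$. So each such example enters $E$ with probability at least $8/(\alpha k)$, independently. The mass of those that enter has mean at least $2/k$. Its variance is at most $\sum_vp_v^2e^{-n'p_v}\le1/n'$. By Chebyshev's inequality, $f_E$ earns at least $1/k$, except with probability $k^2/n'\le1/k$.

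\textit{Case 2: otherwise.} Call a group \textit{rich} if its positions have total mass at least $(P-\alpha/2)/k$. The rich groups together have mass at least $\alpha/2$. Call a position \textit{medium} if it lies in a rich group and $\lambda_0\le p_v<\lambda$.

The positions with $p_v<\lambda_0$ have total mass at most $\alpha/16$. The medium positions in blocks with fewer than $r$ medium positions have total mass at most $r\lambda N=\alpha/16$. The remaining medium positions thus have mass at least $\alpha/8$. Hence at least $\alpha/(8B\lambda)=2N/\beta$ blocks contain $r$ medium positions.

Fix $r$ medium positions in each such block. Since $n''\lambda_0=2\beta/k\le1$, the second sample contains all $r$ of their examples with probability at least $(\beta/k)^r$. These events are independent across blocks, and their probabilities sum to at least $2\beta^{r-1}\ge10$. So with probability at least $1-e^{-10}$, the secret $\phi_i$ of a rich group is recovered. The candidate $f_{i,\phi_i}$ then earns enough.

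This proves $m(\alpha/k)\le C_\alpha rk^{r-1}$.

\subsection{$k$ Distributions}

Choose $\kappa$ uniformly at random, and let $Q_i$ be uniform on the examples $z_\kappa(i,b,j)$ of group $i$. Under either benchmark, the reward to be matched is $1/k$. So a successful learner must earn at least $1/(2k)$ on every source. Suppose that a learner makes at most $k^{r-1+1/r}/12=kM^{1-1/r}/12$ draws. Call a group \textit{closed} if, at the end, the learner has seen fewer than $r$ distinct positions in each of its blocks.

Fewer than $k/4$ sources receive more than $n_0=M^{1-1/r}/3$ draws. Generate the sequence of positions of each source in advance. Its first $\lfloor n_0\rfloor$ positions include $r$ from a common block with probability at most $n_0^rM^{1-r}\le1/81$. By Markov's inequality, this happens for more than $k/4$ sources with probability at most $1/20$. So with probability at least $19/20$, at least $k/2$ groups are closed.

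Condition on the learner's coins and on everything it has seen. The key is then uniform among the keys that match the observed examples. Fewer than $r$ shares of a block are uniform and independent of the secret. So in a closed group, the labels at unseen positions are still uniform in $\mathbb F$.

We now bound the conditional expectation of a predictor's reward, summed over the closed groups. For $h_{\kappa'}$ and for $f_{i,\phi}$, the seen positions contribute at most $r/B$, and the unseen positions contribute at most $1/|\mathbb F|$. For $f_E$, the sum is at most $|E|/(MB)$. In every case it is at most $1/20$, and so the same holds for mixtures.

If the learner succeeds while $k/2$ groups are closed, this sum is at least $1/4$. By Markov's inequality, that has probability at most $1/5$. The learner therefore succeeds with probability at most $1/5+1/20=1/4$ on average over $\kappa$, and hence for some $\kappa$. \qed

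\end{document}
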